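\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Nor}{\mathcal N}
\DeclareMathOperator{\Var}{Var}

\title{A Short Privacy Proof for\\ Subsampled Markov Chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise in the subsampled Barker acceptance test can make Markov chain Monte
Carlo (MCMC) differentially private, as shown by Heikkil\"a, J\"alk\"o, Dikmen
and Honkela. In this paper, we give a short, self-contained proof of their main
theorem. The proof rests on one observation: since the mean minimises the sum of
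squared deviations, replacing one element of a batch of size $b$ can remove at
most a fraction $2/b$ of the noise variance. The same argument strengthens the
theorem. It replaces the original three-term R\'enyi privacy bound by the
smaller single term $2\alpha/(b-2\alpha)$, and extends the range of orders from
$\alpha<b/5$ to $\alpha<b/2$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{Dwork2006} and its relaxation R\'enyi DP (RDP)
\citep{Mironov2017} limit how much the output of an algorithm can depend on any
one individual. They require randomness, which makes sampling methods such as
Markov chain Monte Carlo (MCMC) natural candidates for private Bayesian
inference.

\citet{Heikkila2019} obtain a general-purpose DP MCMC method from the noise in
the minibatch Barker test of \citet{Seita2017}. Their main result (Theorem~2 in
their paper) states that, with batch size $b$ and suitably bounded
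log-likelihood ratios, one iteration is $(\alpha,\epsilon_0(\alpha))$-RDP for
$1<\alpha<b/5$, where
\begin{equation}
\label{eq:original}
\epsilon_0(\alpha)=\frac{5}{2b}+\frac{1}{2(\alpha-1)}\ln\frac{2b}{b-5\alpha}
+\frac{2\alpha}{b-5\alpha}.
\end{equation}

The difficulty is that the variance of the noise depends on the data. The
original proof, which is the only one we are aware of, deals with this by
i)~quoting a three-term formula for the divergence between two Gaussians,
ii)~expanding the difference of two sample variances and estimating its square
and cross terms, iii)~using the expansion again to control a denominator, and
iv)~bounding the three terms one at a time.

\subsection{Our contribution}

We prove the theorem without expanding any difference of sample variances.
Instead we bound the \emph{ratio} of the two noise variances, by a single chain
of inequalities in which one batch is centred at the mean of the other. What
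remains is one Gaussian integral and the inequality $\ln x\le x-1$. The complete
proof is in Section~\ref{sec:one} and uses no cited results.

Under the original assumptions the proof gives $\epsilon=2\alpha/(b-2\alpha)$,
which is smaller than the last term of \eqref{eq:original} alone, and it works
for all $1<\alpha<b/2$. We also show that the leading term $2\alpha/b$ and the
range of orders are essentially the best possible.

\section{Background}

\subsection{Differential privacy}

Two datasets, or two batches, are called adjacent if one is obtained from the
other by replacing a single element.

\begin{definition}[R\'enyi divergence]
For $\alpha>1$ and distributions $P,Q$ with densities $f,g$,
\begin{equation}
D_\alpha(P\,\|\,Q)=\frac{1}{\alpha-1}\ln
\mathbb E_{Y\sim P}\left[\left(\frac{f(Y)}{g(Y)}\right)^{\alpha-1}\right].
\end{equation}
\end{definition}

\begin{definition}[R\'enyi differential privacy]
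A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if
$D_\alpha(\mathcal M(\mathbf x)\,\|\,\mathcal M(\mathbf x'))\le\epsilon$
whenever $\mathbf x$ and $\mathbf x'$ are adjacent.
\end{definition}

The standard properties of RDP, which we need only to pass from one iteration to
a whole chain, are stated in the Supplement.

\subsection{The subsampled Barker test}
\label{sec:test}

We recall the mechanism of \citet{Heikkila2019}. For $u\in\mathbb R^b$ write
\[
\bar u=\frac1b\sum_{i=1}^b u_i,\qquad
\Var(u)=\frac1b\sum_{i=1}^b(u_i-\bar u)^2 .
\]
Fix the current state $\theta$ and a proposal $\theta'$ drawn from
$q(\cdot\mid\theta)$. Given a batch $S=(x_1,\dots,x_b)$ from a dataset of size
$N$, let $r_i=\ln p(x_i\mid\theta')-\ln p(x_i\mid\theta)$. The log acceptance
ratio and the variance of its estimator are estimated by
\begin{equation}
\Delta^*=N\bar r+\kappa,\qquad s^2=\frac{N^2}{b}\Var(r),
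\end{equation}
where $\kappa=\ln\frac{p(\theta')q(\theta\mid\theta')}{p(\theta)q(\theta'\mid\theta)}$
does not depend on the batch. The mechanism draws
\begin{equation}
\label{eq:mechanism}
Y\sim\Nor_S=\Nor(\Delta^*,\,2-s^2)
\end{equation}
and accepts $\theta'$ if $Y+V_{cor}>0$. The correction $V_{cor}$ is independent
of the data. It is chosen to make the total noise approximately logistic, as the
test of \citet{Barker1965} requires. The decision is thus a post-processing of
$Y$, and it is enough to analyse $\Nor_S$.

The only assumption on the model is that, for every possible data element,
\begin{equation}
\label{eq:assumption}
|r_i|\le\frac{\sqrt b}{N}.
\end{equation}

\section{Privacy of subsampled MCMC}

We first prove the main theorem in Section~\ref{sec:one}.
Sections~\ref{sec:chain} and~\ref{sec:tight}, which the proof does not depend
on, treat the whole chain and the tightness of the bound.

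\subsection{A single iteration}
\label{sec:one}

The following Lemma contains everything we need to know about the data:

\begin{lemma}
\label{lem:stable}
Assume \eqref{eq:assumption}, and let $\Nor_S=\Nor(\mu,v)$ and
$\Nor_{S'}=\Nor(\mu',v')$ for adjacent batches $S,S'$. Then, with $\eta=2/b$,
\begin{equation}
\label{eq:stable}
v,v'\ge1,\qquad (\mu-\mu')^2\le2\eta,\qquad
\min\{v,v'\}\ge(1-\eta)\max\{v,v'\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u_i=Nr_i/\sqrt b\in[-1,1]$, and define $u'$ from $S'$ in the same way, so
that $u$ and $u'$ agree outside one coordinate $j$. Then
\[
\mu=\sqrt b\,\bar u+\kappa,\qquad
v=2-\Var(u)=2-\frac1b\sum_i u_i^2+\bar u^2\ge1+\bar u^2,
\]
and likewise for $\mu',v'$. As $|\bar u-\bar u'|\le2/b$, the first two claims
follow. Since a sum of squared deviations is smallest about the mean, centring
$u'$ at $\bar u$ gives
\begin{equation}
\label{eq:key}
\Var(u')\le\frac1b\sum_i(u_i'-\bar u)^2
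\le\Var(u)+\frac{(u_j'-\bar u)^2}{b}
\le\Var(u)+\frac{2(1+\bar u^2)}{b}.
\end{equation}
The last fraction is at most $\eta v$, so $v'\ge(1-\eta)v$. By symmetry,
$v\ge(1-\eta)v'$.
\end{proof}

Next, we turn \eqref{eq:stable} into a bound on the divergence:

\begin{lemma}
\label{lem:gauss}
If \eqref{eq:stable} holds for some $\eta>0$, and $1<\alpha<1/\eta$, then
\[
D=D_\alpha\big(\Nor(\mu,v)\,\|\,\Nor(\mu',v')\big)
\le\frac{\alpha\eta}{1-\alpha\eta}.
\]
\end{lemma}

\begin{proof}
Let $k=v/v'$, $c=(\mu-\mu')/\sqrt v$ and $A=\alpha-(\alpha-1)k$. By
\eqref{eq:stable} we have $1-\eta\le k\le1/(1-\eta)$, and
\begin{equation}
\label{eq:three}
A\ge\frac{1-\alpha\eta}{1-\eta}>0,\qquad
\frac{(k-1)^2}{k}\le\frac{\eta^2}{1-\eta},\qquad
kc^2=\frac{(\mu-\mu')^2}{v'}\le2\eta.
\end{equation}
The middle bound holds because $k+1/k-2$ is convex and equals $\eta^2/(1-\eta)$
at both ends of the range of $k$.

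At the point $\mu+\sqrt v\,z$, the ratio of the two densities is
$k^{-1/2}e^{(k(z+c)^2-z^2)/2}$. Completing the square in $z$,
\begin{equation}
\label{eq:integral}
e^{(\alpha-1)D}
=k^{-\frac{\alpha-1}{2}}\int_{\mathbb R}
e^{\frac12\left[(\alpha-1)k(z+c)^2-\alpha z^2\right]}\frac{dz}{\sqrt{2\pi}}
=k^{-\frac{\alpha-1}{2}}A^{-\frac12}\,e^{\frac{\alpha(\alpha-1)kc^2}{2A}}.
\end{equation}
Take logarithms and apply $\ln x\le x-1$ to $1/k$ and $1/A$. Using
$1-A=(\alpha-1)(k-1)$, then $k-A=\alpha(k-1)$, and finally \eqref{eq:three}, we
get
\[
2D\le\frac{1-k}{k}+\frac{k-1}{A}+\frac{\alpha kc^2}{A}
=\frac{\alpha}{A}\left[\frac{(k-1)^2}{k}+kc^2\right]
\le\frac{\alpha(2\eta-\eta^2)}{1-\alpha\eta}
\le\frac{2\alpha\eta}{1-\alpha\eta}.\qedhere
\]
\end{proof}

We can now state the main theorem. Its second sentence is Theorem~2 of
\citet{Heikkila2019}.

\begin{theorem}
\label{thm:main}
Under \eqref{eq:assumption}, for every $1<\alpha<b/2$ the mechanism that outputs
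a draw from $\Nor_S$ is $(\alpha,\epsilon(\alpha))$-RDP with
\begin{equation}
\label{eq:new}
\epsilon(\alpha)=\frac{2\alpha}{b-2\alpha}.
\end{equation}
In particular, for $1<\alpha<b/5$ it is $(\alpha,\epsilon_0(\alpha))$-RDP with
$\epsilon_0$ given by \eqref{eq:original}.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:stable} and~\ref{lem:gauss} with $\eta=2/b$ give \eqref{eq:new}.
For $1<\alpha<b/5$, the last term of \eqref{eq:original} exceeds \eqref{eq:new}
and the other two terms are positive.
\end{proof}

\subsection{The whole chain}
\label{sec:chain}

The accounting of \citet{Heikkila2019} applies unchanged with the smaller
per-iteration cost:

\begin{corollary}
\label{cor:chain}
Run $T$ iterations with a starting point and a proposal kernel that do not
depend on the data. Assume that each iteration satisfies \eqref{eq:assumption}
and uses a fresh batch drawn uniformly without replacement. With $\gamma=b/N$
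and $\epsilon(\cdot)$ from \eqref{eq:new}, the sequence of states is
$(\alpha,T\epsilon')$-RDP for every integer $2\le\alpha<b/2$, where
\begin{equation}
\label{eq:amplified}
\epsilon'=\frac{1}{\alpha-1}\ln\Big(1+\gamma^2\tbinom{\alpha}{2}
\min\big\{4(e^{\epsilon(2)}-1),\,2e^{\epsilon(2)}\big\}
+2\sum_{j=3}^{\alpha}\gamma^j\tbinom{\alpha}{j}e^{(j-1)\epsilon(j)}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:subsampling} in the Supplement to
Theorem~\ref{thm:main}, and combine the iterations using
Proposition~\ref{prop:composition}.
\end{proof}

Lemma~\ref{lem:stable} uses only that each $u_i$ lies in $[-1,1]$ and is
determined by $x_i$. The results therefore also hold when \eqref{eq:assumption}
is enforced by clipping. If the likelihood is tempered with exponent $N_0/N$, we
take $u_i=N_0r_i/\sqrt b$, and the assumption becomes $|r_i|\le\sqrt b/N_0$.

\subsection{Tightness}
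\label{sec:tight}

The short argument gives away very little:

\begin{theorem}
\label{thm:lower}
Let $b\ge2$ and $\alpha>1$, and let $\epsilon^*(\alpha)$ be the supremum of
$D_\alpha(\Nor_S\,\|\,\Nor_{S'})$ over all adjacent vectors of log-likelihood
ratios satisfying \eqref{eq:assumption}. Then
$\epsilon^*(\alpha)\ge2\alpha/(b+2)$, and $\epsilon^*(\alpha)=\infty$ for
$\alpha\ge b/2+1$.
\end{theorem}

\begin{proof}
We flip one sign, first in a balanced batch and then in a constant one. The two
calculations are in Section~\ref{sec:lower} of the Supplement.
\end{proof}

\section{Numerical comparison}

Table~\ref{tab:bounds} evaluates the bounds at $b=1000$, the batch size in the
experiments of \citet{Heikkila2019}. The gain is large at small orders, because
$\epsilon_0(\alpha)>\ln2/(2(\alpha-1))$ for every $b$, whereas \eqref{eq:new}
tends to zero as $b$ grows. At order~$2$, which determines the $\gamma^2$ term in
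\eqref{eq:amplified}, the bound improves by a factor of about $89$ and is within
one per cent of the optimum.

\begin{table}[ht]
\centering
\begin{tabular}{rccc}
\hline
$\alpha$ & Original bound \eqref{eq:original} & Theorem~\ref{thm:main}
& Lower bound (Theorem~\ref{thm:lower})\\
\hline
2   & 0.358  & 0.00402 & 0.00399\\
10  & 0.0649 & 0.0204  & 0.0200\\
50  & 0.146  & 0.111   & 0.0998\\
150 & 1.21   & 0.429   & 0.299\\
400 & not applicable & 4.00 & 0.798\\
\hline
\end{tabular}
\caption{RDP cost of one iteration with $b=1000$, before amplification by
subsampling, rounded to three significant digits.}
\label{tab:bounds}
\end{table}

\section{Related work}

The mechanism and the theorem reproved here are due to \citet{Heikkila2019}, who
build on the non-private test of \citet{Seita2017}. Other private accept-reject
samplers include the penalty method of \citet{Yildirim2019}, its Hamiltonian
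extension by \citet{Raisa2021}, and the exact minibatch method of
\citet{Zhang2023}. These use different acceptance tests, and their privacy
theorems do not concern \eqref{eq:mechanism}.

The principle that a data-dependent noise scale should change only by a factor
close to one between adjacent datasets comes from the smooth sensitivity
framework of \citet{Nissim2007}. For Gaussian noise, R\'enyi bounds of the same
kind as Lemma~\ref{lem:gauss} are given by \citet{Bun2018} (see also
\citealt{Bun2019}) and by \citet[Theorem~1]{Hendrikx2024}. \citet{Feldman2018}
prove a similar bound for the Kullback--Leibler divergence and apply it to noise
scaled to the sample variance. Equation \eqref{eq:integral} is the known closed
form for two Gaussians \citep{Gil2013}, which the original proof quotes. We
therefore claim no novelty for the method of Lemma~\ref{lem:gauss}, and prove it
in full so that no step is left to a reference.

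The ingredients of Lemma~\ref{lem:stable} are classical: the least squares
property of the mean, and the bound $\Var(u)\le1-\bar u^2$, which is the
inequality of \citet{Bhatia2000} on $[-1,1]$. What we add is their combination
in \eqref{eq:key}, which shows that the noise variance of the Barker test is
already multiplicatively stable, without any smoothing.

\section{Discussion}

The proof is shorter and the bound sharper because we avoid separating
quantities that belong together. First, one element can change the noise
variance the most when $|\bar u|$ is close to one, and then the noise variance
is itself close to its maximum. The ratio bound retains this information, which
is lost when the change and the variance are estimated separately. Second, the
factors $k^{-(\alpha-1)/2}$ and $A^{-1/2}$ in \eqref{eq:integral} cancel to
first order in $k-1$. Treating them together removes the first two terms of
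\eqref{eq:original}.

Our results concern privacy only. The test remains approximate, and the bias of
its stationary distribution is unchanged. Theorem~\ref{thm:lower} applies to the
release of $Y$, while the chain reveals at most the sign of $Y+V_{cor}$. We
leave open how much more can be gained by analysing that bit directly.

\clearpage
\appendix
\section*{Supplement}

\section{Standard properties of R\'enyi DP}

These results are used only in Corollary~\ref{cor:chain}.

\begin{proposition}
\label{prop:composition}
Post-processing preserves $(\alpha,\epsilon)$-RDP, and an adaptive composition
of $T$ mechanisms that are each $(\alpha,\epsilon)$-RDP is
$(\alpha,T\epsilon)$-RDP.
\end{proposition}
\begin{proof}
Both facts are proved by \citet{Mironov2017}.
\end{proof}

\begin{proposition}
\label{prop:subsampling}
Let $\alpha\ge2$ be an integer, and let a mechanism on batches of size $b$ be
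$(j,\epsilon(j))$-RDP for $j=2,\dots,\alpha$. Running it on a batch drawn
uniformly without replacement from $N$ elements is $(\alpha,\epsilon')$-RDP,
with $\epsilon'$ given by \eqref{eq:amplified} and $\gamma=b/N$.
\end{proposition}
\begin{proof}
This is the subsampling theorem of \citet{Wang2019}, with no pure DP guarantee
assumed.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} in the main text}
\label{sec:lower}

We use the notation from the proofs of Lemmas~\ref{lem:stable}
and~\ref{lem:gauss}. The first equality in \eqref{eq:integral} holds for any two
Gaussians and any $\alpha>1$, and the second holds whenever $A>0$.

\begin{proof}
Let $u$ and $u'$ share their first $b-1$ entries, consisting of equally many
$1$'s and $-1$'s together with a single $0$ if $b$ is even. Let $u_b=1$ and
$u_b'=-1$. Then $\bar u=-\bar u'=1/b$, so $(\mu-\mu')^2=4/b$ and
\[
v=v'\le1+\frac1b+\frac1{b^2}\le\frac{b+2}{b}.
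\]
Here $k=A=1$, and \eqref{eq:integral} gives $D=2\alpha/(bv)\ge2\alpha/(b+2)$.

Next let $u=(1,\dots,1)$ and $u'=(1,\dots,1,-1)$, so that $v=2$ and
$v'=2-4(b-1)/b^2$. For $\alpha\ge b/2+1$ and $b\ge2$,
\[
v'A=\alpha v'-(\alpha-1)v=2-\frac{4\alpha(b-1)}{b^2}
\le2-\frac{2(b+2)(b-1)}{b^2}\le0.
\]
The exponent of the integrand in \eqref{eq:integral} is a polynomial of degree
at most two in $z$, in which $z^2$ has coefficient $-A/2\ge0$. The integral
therefore diverges, and $D=\infty$.
\end{proof}

\end{document}
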